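# Hypergradients of Unrolled Gradient Descent Converge for Every Analytic Inner Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based hyperparameter optimization and meta-learning replace the inner problem of a bilevel program by $T$ steps of gradient descent and differentiate through them. Known convergence guarantees for the resulting hypergradient require contraction or a nondegeneracy condition. We show that, for real-analytic inner objectives, no such condition is needed. The objective may be nonconvex, and the iterates may converge sublinearly to a degenerate, non-isolated critical point. For gradient descent with a constant stable step size, the hypergradient converges at a polynomial rate at every hyperparameter outside countably many Lipschitz hypersurfaces. Almost everywhere, its limit is the approximate gradient of the outer objective at the solution that training selects. Examples show that the exceptional set, the analyticity and the gradient structure are all needed.

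## 1. Introduction

While training a model only requires the iterates of an optimizer to converge, gradient-based hyperparameter optimization (HO) and meta-learning (ML) also rely on the derivatives of those iterates. Franceschi et al. (2018) formulated both tasks as bilevel programs whose inner problem is replaced by $T$ optimization steps. They proved that minimizers of the approximate problem converge when the inner solution is unique and is approached uniformly, and they called for an analysis of inner problems outside these assumptions. Algorithms see the approximate problem through its gradient, the *hypergradient*. It is therefore essential to know whether this vector has a limit as $T\to\infty$, and whether the limit is the right one.

Classical answers assume that the inner dynamics contracts (Gilbert, 1992; Grazzi et al., 2020). They have been extended to nonsmooth contractions (Bolte et al., 2022; Grazzi et al., 2024) and to nondegenerate partly smooth problems (Mehmood and Ochs, 2022). For nonconvex inner objectives, the closest result is due to Arbel and Mairal (2022). They prove convergence of the derivatives of the gradient *flow* near local minima of parametric Morse–Bott functions, and they take the discrete-time counterpart as an assumption. Other bilevel analyses impose Morse or Polyak–Łojasiewicz conditions (Bolte et al., 2025; Masiha et al., 2026). Without such conditions, recent sensitivity bounds grow exponentially in the inner horizon, or polynomially in the convex case (arXiv:2612.06854). Yet neural network losses are typically singular (Watanabe, 2009).

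Our main contribution, in Sec. 3, is a convergence theorem that covers every real-analytic inner objective. It concerns gradient descent itself, with a constant step size and any smooth initialization. Table 1 places it among earlier results.

**Table 1.** Guarantees for unrolled bilevel programs.

| | Inner problem | Dynamics | What converges |
|---|---|---|---|
| Franceschi et al. (2018) | unique minimizer | uniformly convergent | values, minimizers |
| Grazzi et al. (2020), Bolte et al. (2022) | contraction | fixed-point iteration | derivatives |
| Arbel and Mairal (2022) | Morse–Bott minimum | gradient flow | derivatives |
| This paper | any analytic objective | gradient descent | derivatives, off a negligible set |

The difficulty is that the Hessians along an orbit may be indefinite and may degenerate at many different rates. Their products cannot be estimated directly. We compare pairs of orbits instead. We sort the orbits into countably many classes, and show that two orbits of one class cannot move far apart relative to their initial distance.

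As a second contribution, Sec. 4 provides the geometric tools for this comparison. One of them builds on the recent solution of the non-oscillation conjecture for gradient flows (Ding, 2026; Do et al., 2026). Those theorems concern one exact trajectory, so they do not apply to gradient descent. We adapt Ding's method to obtain a bound that tolerates errors and is uniform over trajectories. Sec. 5 examines the assumptions, and all proofs are in the appendices.

## 2. The unrolled bilevel problem

### 2.1. Gradient-Based Approach

Let $L_\lambda(w)$ be the inner objective and $E(w,\lambda)$ the outer objective, where $w\in\mathbb R^d$ and $\lambda\in\mathbb R^m$. Given a step size $\eta>0$, set
$$w_{0,\lambda}=\Phi_0(\lambda),\qquad w_{t+1,\lambda}=w_{t,\lambda}-\eta\nabla L_\lambda(w_{t,\lambda}),\qquad f_T(\lambda)=E(w_{T,\lambda},\lambda).$$
Algorithmic differentiation computes
$$\nabla f_T(\lambda)=\nabla_\lambda E+J_T(\lambda)^\top\nabla_wE,\qquad J_T(\lambda)=\partial_\lambda w_{T,\lambda}. \tag{1}$$
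When the iterates converge, we denote their limit by $w_\lambda$ and put $f_\infty(\lambda)=E(w_\lambda,\lambda)$. This is the outer objective at the solution selected by training, in the sense of Arbel and Mairal (2022).

### 2.2. Derivatives of the Selected Solution

The map $\lambda\mapsto w_\lambda$ can jump between basins of attraction, so some hyperparameters must be excluded. A subset of $\mathbb R^m$ is *negligible* if it is contained in countably many Lipschitz hypersurfaces. Such a set has Hausdorff dimension at most $m-1$, and it is countable if $m=1$.

A map has derivative $J$ at $\lambda$ *along a set* if its first-order expansion holds for points of that set. If the set has Lebesgue density one at $\lambda$, then $J$ is the *approximate derivative*. It coincides with the ordinary derivative whenever the latter exists.

## 3. Exact and Approximate Hypergradients

Let $\Lambda\subseteq\mathbb R^m$ be any set. We assume that:

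- (i) $(w,\lambda)\mapsto L_\lambda(w)$ is real analytic;
- (ii) $\Phi_0$ is $C^1$, and $E$ has a locally Lipschitz gradient;
- (iii) for every $\lambda\in\Lambda$ the iterates converge, and $\eta\nabla^2L_\lambda(w_\lambda)\prec2I$.

The limit $w_\lambda$ need not be isolated, nondegenerate, or a local minimizer.

**Theorem 3.1 (Lipschitz convergence).** *Under (i)–(iii), there are compact sets $\Lambda_1,\Lambda_2,\dots$, covering $\Lambda$ up to a negligible set, and constants $C_j,\beta_j>0$ with the following property. On $\Lambda_j$ the iterates converge, and for every $T\ge1$ the map*
$$\lambda\mapsto w_{T,\lambda}-w_\lambda$$
*has supremum norm and Lipschitz constant at most $C_jT^{-\beta_j}$.*

**Proof.** See Appendix A.

**Theorem 3.2 (Convergence of hypergradients).** *Under (i)–(iii), for every $\lambda\in\Lambda$ outside a negligible set there are a matrix $J(\lambda)$, a vector $g(\lambda)$ and an exponent $\beta>0$ such that:*

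- *(a) $\|J_T(\lambda)-J(\lambda)\|+|\nabla f_T(\lambda)-g(\lambda)|=O(T^{-\beta})$;*
- *(b) $J(\lambda)$ and $g(\lambda)$ are the derivatives of $w_\lambda$ and $f_\infty$ along a set $\Lambda_j$ whose tangent cone at $\lambda$ is all of $\mathbb R^m$.*

*For almost every $\lambda\in\Lambda$, they are the approximate derivatives of $w_\lambda$ and $f_\infty$.*

**Proof.** See Appendix A.

**Remark 3.3.** Assumption (iii) holds if the iterates are bounded and $\eta<2/\nu$, where $\nu$ is a Lipschitz constant of $\nabla L_\lambda$ on a ball containing them (Absil et al., 2005).

**Remark 3.4.** Suppose in addition that $\Lambda$ is a box and that $w_\lambda$ is the unique minimizer of $L_\lambda$, bounded over $\Lambda$, as in Franceschi et al. (2018). Then $w_\lambda$ is subanalytic, hence $C^1$ off a negligible set. By (b), the hypergradients converge off a negligible set to the ordinary gradient of the exact bilevel objective.

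**Example 3.5.** Consider a network of any width and depth with analytic layers, such as tanh, softplus, GELU or softmax attention. Train it with the square or cross-entropy loss and a fixed positive weight decay. Let $\lambda$ range over a compact set of example weights, training inputs, shared representation layers, or initial weights (Finn et al., 2017). For small $\eta$ the iterates stay in a bounded sublevel set, so (i)–(iii) hold. In particular, the task-specific models on top of a hyper-representation can themselves be deep networks.

## 4. The Geometry of the Inner Dynamics

*Definable* means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. This class contains the semialgebraic sets and the analytic functions on compact boxes. We use its standard properties (van den Dries and Miller, 1996; van den Dries, 1998): smooth cell decomposition, definable choice, uniform bounds on numbers of components in families, and polynomial growth of definable functions of one variable. In particular, uniformly bounded curves in a definable family have uniformly bounded length.

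Write $x=(w,\lambda)$ and $\Phi(x)=(w-\eta\nabla L_\lambda(w),\lambda)$. Our first tool says that gradient descent is a gradient flow to any polynomial accuracy, after a change of geometry. It is a form of backward error analysis (Hairer et al., 2006; Gelfreich and Vieiro, 2018).

**Proposition 4.1 (Interpolation).** *Let $\bar x$ be a fixed point of $\Phi$ at which $\eta\nabla_w^2L\prec2I$, and let $\gamma,N>0$. There are an analytic embedding $\iota$ of a neighbourhood of $\bar x$ into a Euclidean space, with $\iota(\bar x)=0$, and a definable family of $C^1$ functions $V_\lambda$ on that space, with the following property.*

*Let $T$ be a large integer. Let the points $z_t$, $T/2\le t\le4T$, share a hyperparameter $\lambda$ and satisfy*
$$z_t-\bar x=O(T^{-\gamma}),\qquad z_{t+1}-\Phi(z_t)=O(T^{-N}).$$
*Then there is a continuous piecewise analytic curve $u$ on $[T,2T]$ with $u(t)=\iota(z_t)$ at integer times, $u=O(T^{-\gamma})$, and $\dot u+\nabla V_\lambda(u)=O(T^{-N})$. The constants are uniform over such sequences.*

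A curve *passes $k$ times* from $A$ to $B$ if there are $k$ non-overlapping time intervals on which it starts in $A$ and ends in $B$. Analytic pieces are understood to be analytic up to their endpoints.

**Theorem 4.2 (Passages).** *Let $V_\theta$ be a definable family of $C^1$ functions on $\mathbb R^n$, and let $N\in\mathbb N$. Let $A_\theta,B_\theta\subseteq[1,\infty)\times\mathbb R^n$ be definable families with $\operatorname{dist}((t,x),B_\theta)\ge t^{-N}$ on $A_\theta$. There are $T_0$ and $C$ such that the following holds for all $\theta$.*

*If $x(t)$ is a continuous piecewise analytic curve in the unit ball, defined on a compact subinterval of $[T_0,\infty)$, and*
$$|\dot x+\nabla V_\theta(x)|\le t^{-N-2},$$
*then $(t,x(t))$ passes at most $C$ times from $A_\theta$ to $B_\theta$.*

The last tool turns inequalities between derivatives into inequalities between differences. It extends the piecewise Lipschitz theorem of Kurdyka (1992) to two maps whose relative size is unconstrained. The symbol $\Delta$ denotes the difference between the values at two points.

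**Theorem 4.3 (Secants).** *Let $Y_t$ be a definable family of sets, and let $a_t,b_t$ be definable families of maps that are $C^1$ near $Y_t$. Let $\mathcal B$ be a bilinear form and $\varepsilon>0$. Suppose that, at every point of $Y_t$ and for every vector $v$,*
$$\mathcal B(da_t\,v,db_t\,v)\ge-\varepsilon|da_t\,v|\,|db_t\,v|.$$
*Then $(Y_t)$ splits into finitely many definable families such that any two points of one piece, at the same $t$, satisfy*
$$\mathcal B(\Delta a_t,\Delta b_t)\ge-2\varepsilon|\Delta a_t|\,|\Delta b_t|.$$

**Proofs.** See Appendices B, C and D, respectively.

## 5. The Role of the Assumptions

**The exceptional set.** Take $L(w)=(w^2-1)^2/4$ and $\Phi_0(\lambda)=\lambda_1$. On the hyperplane $\lambda_1=0$, assumption (iii) holds and $\|J_T\|=(1+\eta)^T$. So the dimension $m-1$ is optimal.

**Analyticity.** Smoothness is not enough, even with strict convexity and uniform convergence. Let $\chi$ be a smooth bump supported in $(1,2)$ and equal to one on an interval. For small $c>0$ put
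$$h(\sigma,\lambda)=\sigma+c\sum_{k\ge1}2^{-k}\chi(2^k\sigma)\sin(4^k\lambda),\qquad \sigma^+=\sigma-e^{-1/\sigma}.$$
Then $\partial_\sigma h\in[1/2,3/2]$ and $\partial_\sigma^2h=O(1/\sigma)$. Define an even function $L_\lambda$ near $0$ by $L_\lambda(0)=0$ and
$$L_\lambda'(h(\sigma,\lambda))=h(\sigma,\lambda)-h(\sigma^+,\lambda).$$
All derivatives of $h$ and of its inverse grow polynomially in $1/\sigma$, so $L$ is jointly $C^\infty$. The right side has $\sigma$-derivative at least $e^{-1/\sigma}(\sigma^{-2}/2-O(\sigma^{-1}))$, so $L_\lambda$ is strictly convex near $0$.

With $\eta=1$ and a small $w_0=\sigma_0=2^{-k_0}$, the iterates $h(\sigma_T,\lambda)$ tend to $0$ uniformly. However, $J_T(\lambda)$ takes the value $c2^k\cos(4^k\lambda)$ for every large $k$. The sequence $\cos(4^k\lambda)$ cannot tend to zero, since $\cos\theta\to0$ forces $\cos4\theta\to1$. Thus $J_T(\lambda)$ is unbounded at *every* $\lambda$.

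**The gradient structure.** Consider the analytic iteration $z\mapsto e^{i\lambda}(1-|z|^2)z$ in $\mathbb C$, started at $1/2$. It converges to $0$ uniformly, with $|z_T|\asymp T^{-1/2}$. Yet $|\partial_\lambda z_T|=T|z_T|\to\infty$ for every $\lambda$.

## 6. Conclusions

For analytic inner objectives, differentiation through gradient descent is asymptotically correct outside a negligible set of hyperparameters. Convexity, uniqueness and nondegeneracy are not needed.

The result is qualitative in two respects. Its constants and exponents are not explicit and depend on the hyperparameter. Also, without uniqueness we obtain approximate differentiability of $f_\infty$, and we do not prove differentiability on an open set. Momentum, stochastic updates, nonsmooth activations and unbounded iterates are not treated here.

## References

- Absil, P.-A., Mahony, R., Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
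- Arbel, M., Mairal, J. (2022). Non-convex bilevel games with critical point selection maps. arXiv:2207.04888.
- Bolte, J., Lê, T., Pauwels, E., Vaiter, S. (2025). Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074.
- Bolte, J., Pauwels, E., Vaiter, S. (2022). Automatic differentiation of nonsmooth iterative algorithms. arXiv:2206.00457.
- Cartan, É. (1927). Sur la possibilité de plonger un espace riemannien donné dans un espace euclidien. *Ann. Soc. Polon. Math.* 6.
- Ding, Y. (2026). Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513.
- Do, T., Jentzen, A., Kuckuck, B. (2026). Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge.
- van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
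- *Finite-inner-loop analysis for bilevel optimization* (2026). arXiv:2612.06854.
- Finn, C., Abbeel, P., Levine, S. (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML.*
- Franceschi, L., Frasconi, P., Salzo, S., Grazzi, R., Pontil, M. (2018). Bilevel programming for hyperparameter optimization and meta-learning. *ICML.*
- Gelfreich, V., Vieiro, A. (2018). Interpolating vector fields for near identity maps and averaging. *Nonlinearity* 31.
- Gilbert, J. C. (1992). Automatic differentiation and iterative processes. *Optim. Methods Softw.* 1.
- Grazzi, R., Franceschi, L., Pontil, M., Salzo, S. (2020). On the iteration complexity of hypergradient computation. *ICML.*
- Grazzi, R., Pontil, M., Salzo, S. (2024). Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. arXiv:2403.11687.
- Hairer, E., Lubich, C., Wanner, G. (2006). *Geometric Numerical Integration.* Springer.
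- Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. *Lecture Notes in Math.* 1524.
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- Lewowicz, J. (1980). Lyapunov functions and topological stability. *J. Differential Equations* 38.
- Loi, T. L. (1998). Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42.
- Masiha, S., Shen, Z., Kiyavash, N., He, N. (2026). Select-then-differentiate: solving bilevel optimization with manifold lower-level solution sets. arXiv:2605.09209.
- Mehmood, S., Ochs, P. (2022). Fixed-point automatic differentiation of forward–backward splitting algorithms for partly smooth functions. arXiv:2208.03107.
- Mirsky, L. (1971). A dual of Dilworth's decomposition theorem. *Amer. Math. Monthly* 78.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge.

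## A. Proofs of the Results in Sec. 3

Each appendix has its own local notation. Here we absorb $\eta$ into $L$, put $n=d+m$ and $G=\Phi-\mathrm{id}$, and identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. Fix $\lambda\in\Lambda$, with orbit $x_t\to\bar x$.

### A.1. Consequences of the passage bound

By (iii), each late step decreases $L$ by at least $c|G(x_t)|^2$. The Łojasiewicz inequality gives $|G(x_t)|\gtrsim e_t^{\vartheta}$, where $e_t=L(x_t)-L(\bar x)$ and $1/2<\vartheta<1$. As usual, this implies $e_t\lesssim t^{-1/(2\vartheta-1)}$ and
$$\textstyle\sum_{k\ge t}|G(x_k)|\lesssim e_t^{1-\vartheta}\lesssim t^{-\alpha}\quad\text{for some }\alpha>0.$$

**Lemma A.1.** *Let $A_t$ be a definable family with $x_t\in A_t$ for infinitely many $t$. Then, for every $N$, $\operatorname{dist}(x_t,A_t)<t^{-N}$ for all large $t$.*

*Proof.* Work in a small closed ball about $\bar x$, and let $B_t$ consist of its points at distance at least $t^{-N}$ from $A_t$. Taking closures commutes with taking the fibre at $t$, except for finitely many $t$. So the distance from $\{t\}\times A_t$ to the total set $B$ is eventually positive. Being definable, it exceeds a negative power of $t$.

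Apply Proposition 4.1 on successive dyadic intervals, with a sufficiently large exponent, and then Theorem 4.2. The orbit passes finitely often from $A$ to $B$, so it eventually avoids $B$. ∎

Choose $\gamma=1/j$ with $j\ge2$ an integer and $2\gamma<\alpha$. We have $|G(x_t)|\le t^{-1-2\gamma}/2$ infinitely often. Lemma A.1 therefore gives, for all large $t$,
$$|x_t-\bar x|\le t^{-2\gamma},\qquad |G(x_t)|\le t^{-1-2\gamma}. \tag{2}$$

**Lemma A.2.** *There are $C_1\ge1$ and $T_1$ such that the following holds for integers $T\ge T_1$. Let $y_t$ be any orbit with $|G(y_t)|\le t^{-1-2\gamma}$ on $[T,2T]$, and put $\Delta_t=y_t-x_t$. Then*
$$\sum_{T\le t<2T}|\Delta_{t+1}-\Delta_t|\le C_1\Big(\operatorname{diam}\{\Delta_t:T\le t\le2T\}+T^{-\gamma}\max_{T/2\le t\le4T}|\Delta_t|\Big).$$

*Proof.* Let $\delta$ be the maximum on the right. If $\delta=0$ there is nothing to prove. If $\delta\ge T^{-\gamma}$, the left side is at most $2T^{-2\gamma}$, which suffices.

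Otherwise put $\kappa=\max(1,T^{-6}/\delta)$ and $z_t=x_t+\kappa\Delta_t$. Then $z_t-\bar x=O(T^{-\gamma})$. Moreover $z_{t+1}-\Phi(z_t)=O(T^{-12})$: this error vanishes if $\kappa=1$, and Taylor's formula bounds it otherwise. Proposition 4.1 turns the pair $(x_t,z_t)$ into an approximate gradient curve for the sum of two potentials.

Fix a coordinate $\xi$ of $z-x$. Apply Theorem 4.2 with $N=9$ to the images of the sets $\{\xi\le c\}$ and $\{\xi\ge c+T^{-8}\}$ over $[T,2T]$. The parameters of the family are $c$, $T$ and the two hyperparameters. Boundedly many steps cross $[c,c+T^{-8}]$ in either direction. Integration over $c$ gives
$$\textstyle\sum_t|\xi_{t+1}-\xi_t|\lesssim\operatorname{diam}\{\xi_t\}+T^{-7}.$$
Since $T^{-7}\le\kappa\delta/T$, division by $\kappa$ proves the claim. ∎

### A.2. Coordinates near the limit

Let $Q$ be an open box with integer vertices that contains the orbit and its limit. Set
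$$\Gamma=\{(x,s,s^{-j}G(x)):x\in Q,\ 0<s<1\}.$$
For each pair $(Q,j)$, fix a finite definable $C^4$ Verdier stratification of $\mathbb R^{2n+1}$ compatible with $\Gamma$ and $\mathbb R^n\times\{0\}\times\{0\}$ (Loi, 1998). The property we use is the following. For a fixed point $p$ and all $p'$ near it, each unit vector tangent to the stratum at $p$ lies within $O(|p-p'|)$ of the tangent space of the stratum at $p'$.

Discard the critical values of the projections to $\mathbb R^m$ of all strata in $\mathbb R^n\times\{0\}\times\{0\}$. By Sard's theorem, these form countably many definable sets of dimension below $m$, hence a negligible set.

Let $S\subseteq\mathbb R^n$ be the stratum of $(\bar x,0,0)$, and let $\mathcal T$ be its tangent space at $\bar x$. It projects onto $\mathbb R^m$. Let $\mathcal V$ be the orthogonal complement of $\mathcal T\cap\mathbb R^d$ in $\mathbb R^d$, so that $\mathbb R^n=\mathcal T\oplus\mathcal V$.

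Let $\pi(x)$ be the nearest point to $x$ among the points of $S$ with the same hyperparameter. This map is definable and $C^2$ near $\bar x$, and $\Pi=D\pi(\bar x)$ is the projection onto $\mathcal T$ along $\mathcal V$. Choose a closed rational ball $O$, with $\bar x$ in its interior, such that $\pi$ is $C^2$ near $O\cup\Phi(O)$.

Put $s=t^{-\gamma}$. By (2), the point $(x_t,s,tG(x_t))\in\Gamma$ is within $O(s)$ of $(\bar x,0,0)$. Tangent vectors to $\Gamma$ at this point have the form $(v,\sigma,\,tDG\,v-jtG\sigma/s)$. The Verdier property thus gives linear maps $\Xi_t:\mathcal T\to\mathbb R^n$ with
$$|\Xi_te-e|+t|DG(x_t)\Xi_te|\lesssim s|e|. \tag{3}$$
Since $\mathcal T\to\mathbb R^m$ is onto, we can precompose with a map $\mathrm{id}+O(s)$ to ensure that $\Xi_te-e\in\mathbb R^d$.

Let $A=-t\nabla_w^2L(x_t)$, the restriction of $tDG(x_t)$ to $\mathbb R^d$. For $b\in\mathbb R^d$ and $e\in\mathcal T\cap\mathbb R^d$, symmetry gives $\langle Ab,e\rangle=\langle Ab,e-\Xi_te\rangle+\langle b,A\Xi_te\rangle$. Hence
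$$|\Pi Ab|\lesssim s(|Ab|+|b|). \tag{4}$$

Pass to a subsequence of times along which the eigenvalues of $A$ converge in $[-\infty,\infty]$. Choose a rational $\beta\in(0,\gamma/2)$ such that $-\beta$ is not among their limits. For a function $F(t,x)$ write
$$F^+(t,x)=F(t+1,\Phi(x)),\qquad F'=t(F^+-F),\qquad\bar F=(F^++F)/2.$$
Define
$$\zeta=t^\beta(x-\pi(x))\in\mathbb R^d,\qquad U=(\pi,\bar\zeta),\qquad W=(\pi,\bar\zeta,\zeta').$$

### A.3. The linearized inequalities

Decompose a vector as $v=\Xi_te+t^{-\beta}b$, with $e\in\mathcal T$ and $b\in\mathcal V$, and put $\|v\|=|e|+|b|$. We have $D\pi(x_t)=\Pi+O(s)$ and $t(D\pi(x_{t+1})-D\pi(x_t))=O(s)$. By (3), (4) and $st^\beta\to0$, the differentials at $x_t$ satisfy
$$d\pi\,v=e+o(\|v\|),\qquad d\pi'v=O(s)(|Ab|+\|v\|),$$
$$d\zeta\,v=b+o(\|v\|),\qquad d\zeta'v=(A+\beta)b+o(|Ab|+\|v\|).$$

The matrix $B=I+(A+\beta)/(2t)$ has a positive definite limit by (iii). Put $c=Bb$ and $M=(A+\beta)B^{-1}$. Then
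$$d\bar\zeta\,v=c+o(|dU\,v|),\qquad d\zeta'v=Mc+o(|dW\,v|).$$
The matrix $M$ is symmetric. Along our subsequence, its eigenvalues eventually have modulus at least some rational $\mu\in(0,1]$. Therefore
$$2\langle Mc,\operatorname{sign}(M)c\rangle\ge\mu|c|^2+|\langle Mc,c\rangle|.$$

Pass to a further subsequence along which $\operatorname{sign}(M)$ converges. Fix a rational $\varepsilon>0$, small in terms of $\mu$ and $C_1$ as required in A.4. Let $R$ be a rational symmetric matrix close enough to the limit, with $\|R\|\le2$. For infinitely many $t$, the following then hold at $x_t$, for all $v$ and both signs:
$$2\langle d\zeta'v,R\,d\bar\zeta v\rangle-\mu|d\bar\zeta v|^2\pm\langle d\zeta'v,d\bar\zeta v\rangle\ge-\varepsilon|dUv|\,|dWv|,\qquad 2t^{2\beta}|d\pi'v|\le|dWv|. \tag{5}$$

Let $Y_t\subseteq O$ be the definable set where (5) holds. Apply Theorem 4.3 to $(U,W)$ for each sign. Apply it also with both maps equal to $(W,t^{2\beta}\pi')$, the form $\langle\cdot,\cdot\rangle\oplus(-4)\langle\cdot,\cdot\rangle$, and tolerance $1/2$. On each piece of the common refinement, differences satisfy the first inequality of (5) with $2\varepsilon$, and also $t^{2\beta}|\Delta\pi'|\le|\Delta W|$.

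The orbit visits some piece infinitely often. By Lemma A.1, it is eventually within $t^{-10}$ of that piece.

### A.4. Comparing two orbits

*Proof of Theorem 3.1.* Label $\lambda$ by $Q,j,S,O,\beta,\mu,\varepsilon,R$, the piece, an integer value of $C_1$, and an even integer $t_0$. We require that (2), Lemma A.2, membership in $O$ and proximity to the piece all hold from time $t_0/2$ on. We also take $t_0$ large in terms of the other data. There are countably many labels.

Take two orbits with the same label, and let $\Delta$ denote their differences. Put
$$\mathsf m=\sup_{t\ge t_0/2}\max(|\Delta\pi_t|,|\Delta\zeta_t|),$$
which is finite by (2). We claim that $\mathsf m$ is at most ten times the corresponding maximum over $[t_0/2,t_0]$. We may assume $\mathsf m>0$, and we divide all differences by $\mathsf m$. Since $\Delta x=\Delta\pi+t^{-\beta}\Delta\zeta$, both $|\Delta x|$ and $|\Delta U|$ are then at most $2$.

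*Secant inequalities.* The first two $x$-derivatives of $(W,t^{2\beta}\pi')$ are $O(t^2)$ on $O$. If the two points are at least $t^{-5}$ apart, replace them by nearby points of the piece. Otherwise, replace the difference by the differential at a nearby point of the piece. In both cases the error is $O(t^{-3}|\Delta x|)$. Thus, with $\delta_t=|\Delta\zeta_{t+1}-\Delta\zeta_t|$ and $q_t=\langle\Delta\zeta_t,R\Delta\zeta_t\rangle$, for $t\ge t_0$ we have
$$|\Delta\pi_{t+1}-\Delta\pi_t|\le t^{-2\beta}(3/t+\delta_t), \tag{6}$$
$$q_{t+1}-q_t\ge\frac\mu t|\Delta\bar\zeta_t|^2+\frac12\Big||\Delta\zeta_{t+1}|^2-|\Delta\zeta_t|^2\Big|-10\varepsilon\Big(\frac1t+\delta_t\Big). \tag{7}$$

*Length.* Let $\ell_T=\sum_{T\le t<2T}\delta_t$ for $T\ge t_0$. On $[T,2T]$, the length of $\Delta\pi$ is at most $T^{-2\beta}(3+\ell_T)$ by (6). The diameter of $\Delta x$ exceeds this bound by at most $2T^{-\beta}$. Lemma A.2 and the identity $\Delta\zeta=t^\beta(\Delta x-\Delta\pi)$ give
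$$\ell_T\le c_0C_1(1+T^{-\beta}\ell_T)$$
with an absolute constant $c_0$. As $t_0$ is large, it follows that
$$\ell_T\le2c_0C_1,\qquad\sum_{t\ge T}|\Delta\pi_{t+1}-\Delta\pi_t|\le C_2T^{-2\beta}\le\tfrac1{10}, \tag{8}$$
where $C_2$ depends only on $C_1$ and $\beta$.

*The claim.* We use $q_t$ as an indefinite Lyapunov function, in the manner of Lewowicz (1980). Suppose the claim fails. By (8), $|\Delta\pi_t|\le1/5$ throughout, so $|\Delta\zeta_{t_*}|\ge1/2$ for some $t_*>t_0$. Also $|\Delta\zeta_{t_0}|\le1/10$, and $\Delta\zeta_t\to0$ by (2). Let $t_1<t_*<t_2$ be the nearest times at which $|\Delta\zeta|\le1/10$.

For $t_1<t<t_2$, either $|\Delta\bar\zeta_t|\ge1/20$ or $\delta_t\ge1/10$. In both cases $\mu|\Delta\bar\zeta_t|^2/t\ge\mu/(400t)-\varepsilon\delta_t$. Put $\ell=\sum_{t_1<t<t_2}1/t$. Sum (7) over $t_1\le t<t_2$, using (8) on $O(1+\ell)$ dyadic intervals. This yields
$$0.04\ \ge\ q_{t_2}-q_{t_1}\ \ge\ 0.24+\frac{\mu\ell}{400}-c_1\varepsilon C_1(1+\ell)$$
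with an absolute constant $c_1$. This is false once $\varepsilon<\mu/(400c_1C_1)$, which proves the claim.

*Conclusion.* Undo the normalization. The first $t_0$ steps depend on $\lambda$ in a Lipschitz way on bounded sets. So the claim gives $\mathsf m\le C|\Delta\lambda|$, where $C$ depends only on the label. By (8),
$$|\Delta(x_T-\bar x)|\le(C_2T^{-2\beta}+T^{-\beta})\,\mathsf m\qquad(T\ge t_0).$$
Smaller $T$ are covered by enlarging the constant, and (2) gives the supremum bound. The resulting bounds on $w_{T,\lambda}-w_{T',\lambda}$ extend by continuity to the closure of each label class. These closures are the sets $\Lambda_j$. ∎

*Proof of Theorem 3.2.* The points of $\Lambda_j$ at which its tangent cone is not $\mathbb R^m$ form a negligible set. Indeed, at such a point some truncated open circular cone with rational data misses $\Lambda_j$. Nearby points sharing these data cannot differ by a vector of that cone, so they lie on a Lipschitz hypersurface.

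At any other point of $\Lambda_j$, difference quotients within $\Lambda_j$ give
$$\|J_T-J_{T'}\|\le C_j(T^{-\beta_j}+T'^{-\beta_j}).$$
Together with (1) and (ii), this proves (a). For $\lambda'\to\lambda$ in $\Lambda_j$ and each fixed $T$,
$$|w_{\lambda'}-w_\lambda-J_T(\lambda)(\lambda'-\lambda)|\le(C_jT^{-\beta_j}+o(1))|\lambda'-\lambda|.$$
Letting $T\to\infty$ and using the chain rule proves (b). The last assertion follows from the Lebesgue density theorem. ∎

## B. Proof of Proposition 4.1

Again take $\eta=1$ and $G=\Phi-\mathrm{id}$. Write $g=\nabla_wL$, $H=\nabla_w^2L$ and $\varrho=T^{-\gamma/2}$, and let $\mathsf D$ be the forward difference in $t$.

*High differences are small.* We show that $\mathsf D^kz=O(\varrho^{k+1}+T^{-N})$ for each fixed $k\ge1$, after removing $O(\log T)$ times at both ends. This is clear for $k=1$.

Assume it up to $k$, and let $p$ be the polynomial interpolating $z_t,\dots,z_{t+k}$ at $0,\dots,k$. Its $i$-th derivative is $O(\varrho^{i+1}+T^{-N})$ for $i\ge1$. The difference $\mathsf D^k(G(z))_t$ is an average of $(G\circ p)^{(k)}$. So the chain rule gives
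$$\mathsf D^{k+1}z=-H(\bar x)\mathsf D^kz+O(\varrho^{k+2}+T^{-N}).$$
Along an eigenvector of $H(\bar x)$ with eigenvalue $a\ne0$, this is a scalar recurrence for $\mathsf D^kz$ with multiplier $1-a$, and $|1-a|\ne1$. Solve it forwards or backwards, whichever contracts. That component is then $O(\varrho^{k+2}+T^{-N})$ at distance $O(\log T)$ from the ends. Substituting in the display completes the induction.

*An interpolating field.* Fix an odd $K$ with $K\gamma/2\ge N$. Put
$$G_1=G,\qquad G_{i+1}=G_i\circ\Phi-G_i,\qquad F=\sum_{i=1}^K\frac{(-1)^{i-1}}iG_i.$$
Now let $p$ interpolate $z_t,\dots,z_{t+K}$. The function $\Phi(p(\sigma))-p(\sigma+1)$ is $O(T^{-N})$ at $K$ nodes, and its $K$-th derivative is $O(T^{-N})$. Hence it is $O(T^{-N})$ on $[0,K+1]$. Thus $\Phi^i(p(\sigma))=p(\sigma+i)+O(T^{-N})$ for $i\le K$ and $\sigma\in[0,1]$.

On polynomials, differentiation equals $\log(1+\mathsf D)$. It follows that $p'=F(p)+O(T^{-N})$ on $[0,1]$. We concatenate these arcs.

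*The field is a gradient.* Taylor's formula and induction show that $G_i=(-1)^iH^{i-1}g$, up to a quadratic expression in $g$ with analytic coefficients. Therefore
$$F=-\phi(H)g-\mathcal Q[g,g],\qquad\phi(a)=\int_0^1\sum_{i<K}(a\sigma)^i\,d\sigma,$$
where $\mathcal Q$ is a symmetric vector-valued bilinear map, analytic in $x$. Since $K$ is odd, $\phi>0$ on $\mathbb R$. Define a symmetric matrix $S$ by
$$\langle Su,v\rangle=\langle\mathcal Q[g,u],v\rangle+\langle\mathcal Q[g,v],u\rangle-\langle\mathcal Q[u,v],g\rangle.$$
Then $Sg=\mathcal Q[g,g]$ and $S(\bar x)=0$. So $F=-Mg$, where $M=\phi(H)+S$ is analytic and positive definite near $\bar x$.

By the Cartan–Janet theorem, every analytic Riemannian metric has a local analytic isometric embedding into a Euclidean space (Cartan, 1927). Let $\iota$ be such an embedding for $M^{-1}\oplus I_m$. Define $V_\lambda$ by projecting to the nearest point of the slice $\iota(\cdot,\lambda)$ and evaluating $L_\lambda$ there. On the slice, $\nabla V_\lambda=D\iota\,Mg$. A $C^1$ semialgebraic cutoff makes $V_\lambda$ globally defined and definable. ∎

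## C. Proof of Theorem 4.2

The choice of a graph at the largest scale of oscillation, the two charts, the derivative estimates and the use of one-way levels are taken from Ding (2026). We carry parameters and errors through these constructions, and we count excursions with a Lyapunov function.

### C.1. Localization

Adjoin $t$ as a coordinate of $x$ and replace $V$ by $V-t$. The curves then satisfy $|\dot x+\nabla V|\le t^{-N-2}$ in a space that we again call $\mathbb R^n$. All objects depend definably on $\theta$, which we suppress. Dimensions, distances and derivatives refer to a fixed $\theta$.

Fix a point $(\theta^*,x^*)$ of $A$ in a sufficiently saturated elementary extension of $\mathbb R_{\rm an}$. We require that $t^*$ exceed every real number and that the other coordinates of $x^*$ lie in the unit ball.

A *region* of a point is a set, definable with real parameters, that contains the point together with $\theta^*$. We write $u\lesssim v$ if $|u|\le Cv$ for some real $C$, and $u=o(v)$ if this holds for every real $C>0$. Each such inequality, with a given constant, persists on a region. We shall shrink regions finitely many times.

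A region $O$ of $x^*$ is *good* if there are a region $O'$ of $x^*$ and a real $C$ such that every curve passes at most $C$ times from $O'$ to the complement of $O$. It suffices to show that the complement of $B$ is good for every choice of the point. By the compactness theorem, finitely many of the resulting sets $O'$ then cover the relevant part of $A\cap\{t\ge T_0\}$ for some $T_0$.

Suppose that the complement of $B$ is bad. Put $r_O=\operatorname{dist}(x^*,O^c)$ and
$$\mathcal I=\{u:\ u\lesssim r_O\text{ for some bad }O\}.$$
Then $(t^*)^{-N}\in\mathcal I$. Every region containing all points $\mathcal I$-close to $x^*$ is good, by the definition of $\mathcal I$.

All elements of $\mathcal I$ are $\lesssim1$. Indeed, if $r_O$ is infinite, take for $O'$ the slices $\{t\}\times\text{ball}$ contained in $O$. They form boundedly many time intervals, so $O$ is good.

We need the following estimate. For each definable function $g$ there is a definable set $Z$ of lower dimension, off which $g$ is $C^1$ and
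$$|dg|\le C|g|/d_Z,\qquad d_Z=\operatorname{dist}(\cdot,Z), \tag{9}$$
with $C$ independent of $\theta$. To see this, choose a nonempty closed $Z$ off which $g$ is $C^2$ and the signs of $g$, $\partial_ig$ and $\partial_i(\partial_ig/g)$ are locally constant. Move a distance $d_Z/2$ along the $i$-th axis, in the direction in which $|\partial_ig/g|$ does not decrease. Then $|g|$ changes by a factor of at least $\exp(d_Z|\partial_ig/g|/2)$. If the exponent were unbounded, definable choice would produce a function of exponential growth.

Among definable sets at distance in $\mathcal I$ from $x^*$, choose one of least dimension $k$. The boundary of a bad region shows that $k<n$. After decomposition, we may take this set to be a $C^3$ graph $P(q)$ of bounded slope over an open subset of a coordinate $k$-plane. By minimality, the nearest point of its closure to $x^*$ has the form $P(q^*)$. Moreover,
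$$d_Z(q^*)\notin\mathcal I\quad\text{whenever }\dim Z<k. \tag{10}$$
Otherwise a segment from $q^*$ to $Z$ would lift to a path with length in $\mathcal I$, ending in $P(Z)$ or in the frontier of the graph. Both sets have dimension below $k$.

By (9) and (10), the graph is flat at all scales in $\mathcal I$. Hence points $\mathcal I$-close to $x^*$ have unique $C^1$ nearest-point coordinates
$$x=P(q)+\mathsf N(q)u,\qquad\rho=|u|,$$
where $\mathsf N$ is a definable orthonormal normal frame.

Call a positive definable function $h(q)$ *low* if $h(q^*)\in\mathcal I$, and *high* otherwise. With $t$ evaluated at $P(q)$, the function $t^{-N}$ is low, while $\sqrt t$ and every $d_Z$ are high. For any region $D$ of $q^*$ and any high $h_+$, the tube
$$\Omega=\{x:\text{the coordinates are unique and }C^1\text{ near }x,\ q\in D,\ \rho<h_+(q)\}$$
contains all points $\mathcal I$-close to $x^*$. It is therefore good.

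### C.2. Two charts

Both charts have the form $X(p,y)=P(q)+rW(p,y)$.

- In the *sphere chart*, $p=(q,r)$, $|y|=1$, $W=\mathsf Ny$ and $\tau=0$. The base point is $p^*=(q^*,r^*)$, where $r^*$ lies above all low values and below all high values. By cell decomposition, every region of $p^*$ contains a set $\{q\in D,\ h_-\le r\le h_+\}$ with $h_-$ low and $h_+$ high.
- In the *ball chart*, $p=q$, $p^*=q^*$, $r=h(q)$ and $|y|\le2K$. Here $h\ge t^{-N}$ is low and $K$ is real. Let $\nu=o(1)$ be the gradient of $h$ along the graph. Put $W=\mathsf Ny-\tau\nu$, where $\tau$ is the bounded root of $|y|^2+\tau^2|\nu|^2=1+2\tau$.

After rescaling by $h$, the ball chart is $C^1$-close to a linear isomorphism. A point with nearest-point coordinates $(q,u)$ and $\rho\le Kh$ therefore has ball coordinates $(q+o(h),\,u/h+o(1))$. They equal $(q,u/h)$ when $\rho=h$.

In both charts, $p^*$ is at distance $\gtrsim r$ from every definable set of lower dimension. This follows from (10) and, for the sphere chart, from the description of its regions. By (9),
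$$r|dg|\lesssim|g|,\qquad\text{and}\qquad r|dg|=o(1)\ \text{ if }g\lesssim1. \tag{11}$$
The second statement follows by subtracting the real number infinitely close to $g(p^*)$.

A *gauge* is a seminorm $R(v)=\sum_i|dg_i(v)|$, where the $g_i(p)$ are finitely many bounded definable functions. By (11), $R(v)=o(|v|/r)$. Choose a gauge with $|\partial_pWv|\le R(v)$.

Put $\hat v=DP\,v+dr(v)W$. Both charts satisfy $\langle DP\,v,W\rangle=-\tau\,dr(v)$ and $|W|^2=1+2\tau$. These identities and their derivatives give
$$\langle\hat v,\partial_yW\rangle=0,\qquad\langle\hat v,\hat v'\rangle=\langle DP\,v,DP\,v'\rangle+dr(v)dr(v')=:\langle\mathsf Bv,v'\rangle,$$
$$\langle\hat v,\partial_pWv'\rangle=-\tau\,d^2r(v,v')-\langle D^2P(v,v'),W\rangle.$$
The last expression is symmetric in $v,v'$, so it is $O(R(v)|v'|)$. The matrix $\mathsf B\asymp I$ is independent of $y$. Since $X_pv=\hat v+r\partial_pWv$, we obtain
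$$\langle X_pv,X_pv'\rangle=\langle\mathsf Bv,v'\rangle+O(rR(v)|v'|),\qquad X_y^\top X_pv=O(r^2R(v)),\qquad X_y^\top X_y=r^2(I+o(1)).$$

Write $F=V\circ X$, $\omega=|\nabla_yF|$ and $a=t(P(q))^{-2}$. The error in the differential equation is $O(ra)$. Taking scalar products with $X_y$ and $X_p$ yields
$$r^2\dot y=-\nabla_yF+o(\omega)+O\big(r^2(R(\dot p)+a)\big),\qquad r|\mathsf B\dot p+\partial_pF|\lesssim\omega+r^2(R(\dot p)+a). \tag{12}$$

### C.3. Derivatives in the base

Let $G(p,y)$ be definable and $C^1$, with $y$ bounded. Uniformly over the fibre:

1. $r|\partial_pG|\lesssim|G|+|\nabla_yG|$;
2. if $G$ is bounded, then $|\partial_pG\,v|\le R_G(v)(1+|\nabla_yG|)$ for some gauge $R_G$;
3. on $\{G=0\}$, we have $|\partial_pG\,v|\le R_G(v)|\nabla_yG|$ for some gauge $R_G$.

Any definable section $y(p)$ is $C^1$ near $p^*$, and along it
$$\partial_pG=d[G(p,y(p))]-\nabla_yG\cdot dy.$$
With (11), this proves each estimate along each section. If the ratio in estimate 1 were unbounded over the fibre, definable choice would give a section along which it is unbounded. So estimate 1 is uniform.

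For estimate 2, the forms $\partial_pG/(1+|\nabla_yG|)$ have norm $\lesssim1/r$. Choose sections whose forms are a basis of their common span and have at least half the maximal volume. By Cramer's rule, every other form is a combination of these with coefficients at most $2$ in modulus. This gives the gauge. For estimate 3, argue in the same way with $\partial_pG/|\nabla_yG|$, and use estimate 1 where the denominator vanishes.

### C.4. Groups of levels

We use the talweg construction (Kurdyka, 1998). For each value $z$ of $F(p,\cdot)$, choose definably a point $y(p,z)$ that minimizes $\omega$ on that level. Let $\ell(p,z)$ be the integral of $|\partial_zy|_1$ over the values below $z$. It is a sum of boundedly many coordinate increments. Hence it is definable, bounded, and continuous in $z$.

Choose definable values $z_1(p)<\dots<z_J(p)$ in the range of $F(p,\cdot)$, including the boundary points of that range. Choose them so that, between them, $y$ and $\ell$ are $C^2$ in $(p,z)$ and $\ell'=\partial_z\ell$ is monotone. Differentiating $F(p,y(p,z))=z$ gives $\ell'\omega\ge1$ on all other levels. Monotonicity of $\ell'$ gives $\ell'\min_i|z-z_i|\lesssim1$. Consequently $\min_i|F-z_i|\lesssim\omega$.

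Let *slab* $i$ be the set of $y$ for which $z_i$ is nearest to $F$. Let $y_i$ minimize $\omega$ on this slab. Estimate 1, applied to $F(p,y)-F(p,y')$, shows that
$$r|\partial_pF(p,y)-\partial_pF(p,y_i)|\lesssim\omega(p,y)\quad\text{on slab }i. \tag{13}$$

Put $m_i=(z_i+z_{i+1})/2$. Enlarge $R$ so that estimate 2 holds for $\ell(p,F)$ off the levels $z_i$, and estimate 3 holds for each $F-m_i$. Define
$$v_i=-\mathsf B^{-1}\partial_pF(p,y_i),\qquad\alpha_i=r^2(R(v_i)+a).$$
Combine (12), (13) and $R(v)=o(|v|/r)$. A curve in slab $i$ then satisfies
$$r|\dot p-v_i|\lesssim\omega+\alpha_i,\qquad r^2R(\dot p)\le2\alpha_i+o(\omega),\qquad r^2\dot y=-\nabla_yF+o(\omega)+O(\alpha_i). \tag{14}$$
On any definable level $F=z(p)$, estimate 3 therefore gives
$$\frac d{dt}(F-z)\le\omega\Big(R_{F-z}(\dot p)+\frac{C\alpha_i-\omega/2}{r^2}\Big). \tag{15}$$

Call $m_i$ a *barrier* if its level is empty, or if $\alpha_i=o(\min_{F=m_i}\omega)$. By (14) and (15), a barrier can only be crossed downwards.

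If $m_i$ is not a barrier, apply (13) on both adjacent slabs at a point attaining this minimum. This gives $r|v_i-v_{i+1}|\lesssim\alpha_i$, and hence $\alpha_{i+1}=(1+o(1))\alpha_i$.

The barriers thus divide the slabs into *groups*. On each group, (14) holds with a single pair $(v,\alpha)$. While a curve remains in the chart, its group can only decrease.

### C.5. A Lyapunov function

Let $\varphi(p,z)=\int_{-\infty}^z\min(\ell',1/\alpha)$, where $\alpha$ belongs to the group of the level concerned. Piecewise, $\varphi$ equals $\ell$ or $z/\alpha$, plus a function of $p$. So it is definable, bounded, and nondecreasing in $z$. It is jointly continuous on a region of $p^*$, by generic continuity of fibrewise continuous functions (van den Dries, 1998, Ch. 6). Put
$$\psi=\varphi(p,F),\qquad\Theta=(\omega+\alpha)/r^2.$$

**Claim.** *There is a real $C$ with the following property. For every real $\delta>0$ there is a region of $p^*$ such that, on any time interval spent in the chart over that region,*
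$$\tfrac18\int\Theta\le\psi(\mathrm{start})-\psi(\mathrm{end})+C\int a+\delta. \tag{16}$$

Write $\varphi=\chi(p,\ell)$, where $\chi$ is nondecreasing and $1$-Lipschitz in its second argument. Off finitely many definable levels, estimate 2 applies to both $\chi$ and $\ell(p,F)$. With (14), it gives, for some gauge $R_2\ge R$,
$$\dot\psi\le R_2(\dot p)+\varphi'\omega\,\frac{C\alpha-\omega/2}{r^2}.$$
Here $\min(1,\omega/\alpha)\le\varphi'\omega\le\omega/\alpha$. Take $C\ge1$ and consider separately $\omega\ge4C\alpha$ and $\omega<4C\alpha$. In both cases
$$\dot\psi+\Theta/4\le C'\big(R_2(\dot p)+\alpha/r^2\big). \tag{17}$$

Each curve is definable, so it meets an exceptional level $z(p)$ in finitely many points and intervals. On such an interval, $\psi=\varphi(p,z(p))$ is a bounded function of $p$, and the left side of (15) vanishes. Hence (17) holds there too, after enlarging $R_2$.

Let $g$ be one of the functions defining $R_2$. Shrink the region so that $g$ has arbitrarily small oscillation and $dg(v)$ has constant sign for each group. By (11) and (14), $\dot g=dg(v)+o(\Theta)$. The curve visits at most $J$ groups, one after another. Therefore
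$$\int|dg(v)|+\int|\dot g|\le o(1)\Big(1+\int\Theta\Big).$$
Since $\alpha/r^2=R(v)+a$, integration of (17) proves (16).

### C.6. Counting excursions

First fix a region for the sphere chart on which (16) holds with $\delta=1$, and let $J$ be the number of its groups. We have $\int a\lesssim1$. By (14), there is a real $C_0$ such that each interval in that chart satisfies
$$\int|\dot y|+\int|\dot p-v|/r\le C_0. \tag{18}$$

Put $K=e^{2C_0+1}$. Choose a low $h\ge t^{-N}$ and a high $h_+$ such that the region contains $\{q\in D,\ h/2\le r\le h_+\}$. We are free to increase $h$ and decrease $h_+$.

For each group, $d\log(r/h)(v)$ is definable and has finitely many sign changes as a function of $r$. Multiplying $h$ by a real constant does not alter this function. After such a multiplication, we may therefore assume that its sign is constant for $q\in D$ and $h\le r\le Kh$. On this range we also have $|d\log(r/h)|\le2/r$. Now construct the ball chart with these $h$ and $K$.

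Consider a compact interval spent in $\Omega$. An *excursion* is the closure of a maximal subinterval on which $\rho>h$ and on which $\rho>Kh$ somewhere. It is *complete* if $\rho=h$ at both ends. At most two excursions are incomplete. The rest of the interval consists of *gaps*, which lie in the ball chart.

Every complete excursion crosses a barrier of the sphere chart. Otherwise $\log(\rho/h)$ would both rise and fall across $[0,\log K]$ within one group. One of these two motions opposes the constant sign, and (18) limits it to $2C_0<\log K$.

Let $\varphi$ and $\psi$ now refer to the ball chart. For each sphere barrier $m_i$, the function
$$k_i(q)=\varphi\big(q,m_i(q,h(q))\big)$$
is bounded and definable. Shrink $D$ so that each $k_i$ oscillates by at most $\delta$. At the ends of a complete excursion the two charts agree. For a barrier that it crosses, $\psi\ge k_i$ at the start and $\psi\le k_i$ at the end. So $\psi$ increases by at most $\delta$ across the excursion.

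Let $\mathsf e$ be the number of complete excursions, and let $\mathsf L$ be the total length of the ball coordinate $y$ over the gaps. Summing (16) over the gaps gives
$$\mathsf L\le C(1+\delta\mathsf e),$$
with $C$ independent of $\delta\le1$.

Among any $J$ consecutive complete excursions, some intervening gap reaches $\rho<h/2$. Otherwise the curve would stay in the sphere chart and its group would decrease $J$ times. Such a gap has length at least $1/3$, so $\lfloor\mathsf e/J\rfloor\le3\mathsf L$. For small $\delta$, the two inequalities bound $\mathsf e$ and $\mathsf L$ uniformly.

### C.7. The contradiction

Recall that $\rho^*\in\mathcal I$. There are two cases.

*Case 1: $\rho^*$ is below some low value.* In C.6, take $h(q^*)\ge2\rho^*$. Choose a bad $O$ and a real $c\in(0,1/8)$ with $r_O\ge4c\,h(q^*)$. Let $y_0$ be the real vector infinitely close to $u^*/h(q^*)$. After shrinking $D$, all points of $\Omega$ with $|u/h-y_0|\le3c$ lie in $O$.

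Put $O'=\{|u/h-y_0|\le c\}\cap\Omega$. A passage within $\Omega$ from $O'$ to the complement of $O$ contributes at least $c$ to $\mathsf L$.

*Case 2: $\rho^*$ is above every low value.* Then $(q^*,\rho^*)$ has the same regions as the base point of the sphere chart. Choose a bad $O$ and a real $c>0$ with $r_O\ge4c\rho^*$. Let $y_0$ be the real vector infinitely close to $u^*/\rho^*$. In C.6 we can choose $D,h,h_+$ so that all points of $\Omega$ with $\rho\ge h$ and $|u/\rho-y_0|\le3c$ lie in $O$.

Put $O'=\{\rho>Kh,\ |u/\rho-y_0|\le c\}\cap\Omega$. A passage within $\Omega$ from $O'$ to the complement of $O$ either ends an excursion or uses spherical length at least $c$ within one. The number of excursions is bounded, and (18) bounds the spherical length of each.

In both cases, each interval in $\Omega$ contains boundedly many passages from $O'$ to the complement of $O$. Since $\Omega$ is good, there is a region of $x^*$ that is visited during boundedly many maximal intervals in $\Omega$. Intersecting $O'$ with this region shows that $O$ is good, a contradiction. ∎

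## D. Proof of Theorem 4.3

We suppress $t$. All bounds are uniform in it.

The pairs of unit vectors with $\mathcal B\le-2\varepsilon$ form a compact set. Cover it by finitely many products $\mathcal C\times\mathcal C'$ of narrow open circular cones. Choose these cones and $\kappa\in(0,1/2)$ so that $\mathcal B(u,u')<-\varepsilon|u||u'|$ whenever $u,u'$ are within $\kappa$ of unit vectors of $\mathcal C,\mathcal C'$.

For each product, define a strict partial order on $Y$ by
$$x\prec y\iff a(y)-a(x)\in\mathcal C\ \text{ and }\ b(y)-b(x)\in\mathcal C'.$$
We show that its chains have bounded length. The height of a point is then a definable function with finitely many values, and its level sets are antichains (Mirsky, 1971). The common level sets for all the products form the required partition.

*Extracting a subchain.* Along a chain, the coordinate $s_i$ of $a(x_i)$ on the axis of $\mathcal C$ increases. Colour the triples $i<j<k$ according to whether $s_k-s_j\ge s_j-s_i$, and do the same for $b$. By Ramsey's theorem, a long chain has a long homogeneous subchain. On it, either $s_i-s_{\rm first}$ at least doubles at each step, or $s_{\rm last}-s_i$ at least halves.

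The axial coordinate is comparable to the norm on $\mathcal C$. Discard the endpoints and thin the subchain. We obtain signs $\sigma,\sigma'$, vectors $a_0,b_0$, and any prescribed number of points of
$$Y'=\{x\in Y:\ \sigma(a-a_0)\in\mathcal C,\ \sigma'(b-b_0)\in\mathcal C'\}$$
along which both
$$\xi=\sigma\log|a-a_0|\quad\text{and}\quad\xi'=\sigma'\log|b-b_0|$$
increase by any prescribed amount at each step. The constructions below are definable in $e^\xi$ and $e^{\xi'}$, uniformly in $a_0,b_0$.

*An excluded configuration.* Put $p=\sigma(a-a_0)/|a-a_0|$, and define $p'$ likewise. Then $da=|a-a_0|(p\,d\xi+\sigma\,dp)$, and similarly for $db$. By the hypothesis, no $C^1$ curve in $Y'$ has a point at which
$$d\xi>0,\qquad d\xi'>0,\qquad|dp|\le\kappa|d\xi|,\qquad|dp'|\le\kappa|d\xi'|. \tag{19}$$

Let $\Sigma=(\xi,\xi')(Y')\subseteq\mathbb R^2$, and choose a definable section $\Sigma\to Y'$. Along the lift of any segment of slope one in $\Sigma$, the maps $p,p'$ have uniformly bounded variation. If the segment were long, (19) would hold at some point of it. Hence all such segments have uniformly bounded length.

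Let $\Sigma_1$ be the set of midpoints of the components of the sections of $\Sigma$ by lines of slope one. It has dimension at most one, and every point of $\Sigma$ is within a bounded distance of it. Its lift consists of boundedly many points and $C^1$ arcs. We may assume that, on each arc, the signs of $d\xi,d\xi'$ and the truth values of the last two inequalities in (19) are constant. The variations of $p,p'$ on these arcs are bounded by a uniform constant $C$.

If the original chain is long enough, two points of the extracted subchain have images near the same arc. Along that arc, both $\xi$ and $\xi'$ increase by more than $C/\kappa$. Neither of the last two inequalities in (19) can then fail throughout the arc. So (19) holds on it, a contradiction. ∎
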